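# A hybrid extragradient method for equilibrium, variational inequality and fixed point problems with noisy evaluations, under a sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of the nearest common solution of a generalized equilibrium problem, a variational inequality and countably many fixed point problems in a separable Hilbert space. The operators are continuous and monotone, the mappings are continuous and quasi-nonexpansive, and all of them are observed only through independent unbiased samples. Projections and the resolvent of the bifunction are exact. We give a hybrid extragradient method with growing sample sizes whose cuts can be withdrawn. If a common solution exists, the method converges strongly and almost surely to the nearest one, provided that a prescribed superlinear moment of the noise is bounded near that point, uniformly over the family. Elsewhere the noise need only be integrable. An example in the plane shows that no method converges on all problems if the moment is not superlinear, or if it is only assumed finite at each point.

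**Keywords:** Generalized equilibrium problem, Extragradient method, Hybrid method, Quasi-nonexpansive mapping, Heavy-tailed noise, Almost sure strong convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the generalized equilibrium problem asks for $u\in C$ with
$$F(u,y)+\langle Bu,y-u\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
We write $GEP(F,B)$ for its solution set. For $A:C\to H$, the set $VI(C,A)=GEP(0,A)$ consists of the solutions of the variational inequality for $A$. Given also mappings $S_1,S_2,\dots$ on $C$ and a point $x\in C$, we seek the metric projection $P_\Omega x$, where
$$\Omega=\bigcap_{i=1}^\infty \mathrm{Fix}(S_i)\cap VI(C,A)\cap GEP(F,B).$$

Peng [1, Theorem 3.1] proved that a hybrid extragradient method converges strongly to $P_\Omega x$ when $\Omega\neq\emptyset$. In that theorem $F$ satisfies conditions (A1)–(A4) below, $A$ is monotone and Lipschitz continuous, and $B$ is inverse-strongly monotone. The $S_i$ are nonexpansive self-mappings of $C$ with
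$$\lim_{n\to\infty}\sup_{u\in K}\|S_nu-S_iS_nu\|=0\quad\text{for all $i$ and all bounded }K\subset C.\tag{$*$}$$
Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, which retains all earlier cuts. Bauschke, Chen and Wang [3] used a method of this type for quasi-nonexpansive mappings without demiclosedness. Madariaga [4] studied a stochastic Haugazeau method based on random outer approximations of the target set.

Such methods rely on cuts that preserve the solution set. If $A$, $B$ and $S_i$ are expectations that can only be sampled, one inaccurate estimate can produce a cut that removes the solution.

Sampled operators have mainly been treated by other methods. Koshal, Nedić and Shanbhag [5] and Yousefian, Nedić and Shanbhag [6] obtained almost sure convergence of Tikhonov-type schemes in finite dimensions under second-moment conditions. Iusem et al. [7] analyzed a finite-dimensional extragradient method with growing samples, for Lipschitz operators and variances of controlled growth. Combettes and Pesquet [8] treated fixed point iterations in Hilbert spaces with summable stochastic errors. Bravo and Cominetti [9] studied Krasnoselskii–Mann iterations with martingale noise in finite dimensions. Sadiev et al. [10] proved high-probability bounds for Lipschitz variational inequalities when a moment of order $p\in(1,2]$ is bounded on a ball containing the initial point and a solution.

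This leads to the following question. *How much must be assumed about the noise if $P_\Omega x$ is still to be obtained as a strong limit?* We answer it on the scale of moments $\mathbb E\,\Phi(\|\text{noise}\|/\sigma)$, for independent unbiased samples and separable $H$.

* It suffices that such a moment, with $\Phi(t)/t\to\infty$, be bounded in some neighborhood of $P_\Omega x$, uniformly over the operators (Theorem 3.1). The method depends on $\Phi$, but not on the bound or the neighborhood. The operators $A,B$ need only be continuous and monotone, the $S_i$ need only be continuous and quasi-nonexpansive, and $(*)$ is not required.
* No method converges on all problems with uniformly bounded first moments, even in the plane, under all the hypotheses of [1], and with noise that is bounded at each individual point (Theorem 3.2).

To our knowledge, almost sure strong convergence under this noise condition is new even for a single monotone variational inequality or a single nonexpansive mapping. Our iteration differs from that of [1]: its memory and sample sizes grow, and we do not claim that its number of samples is optimal.

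Several ingredients come from earlier work. The deterministic part follows the shrinking projection argument of [2,3], with cuts of the kind used by Solodov and Tseng [11]. Enlarging a radius and restarting is familiar from expanding truncations [12]. Rechecking earlier decisions and undoing their consequences occurs in noisy search [13] and in finite injury arguments [14]. The counterexample hides a change of mean in a rare event, as do Bahadur and Savage [15] and Dembo and Peres [16].

## 2. Preliminaries

A mapping $A:C\to H$ is *monotone* if $\langle Au-Av,u-v\rangle\ge0$ on $C\times C$. A mapping $S:C\to H$ is *quasi-nonexpansive* if $\|Su-z\|\le\|u-z\|$ for $u\in C$ and $z\in \mathrm{Fix}(S)$. The projection onto a nonempty closed convex set $K$ satisfies
$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2\qquad(z\in K).\tag{2.1}$$

We use the usual conditions on the bifunction:

(A1) $F(u,u)=0$;

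(A2) $F(u,v)+F(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)u,v)\le F(u,v)$;

(A4) $F(u,\cdot)$ is convex and lower semicontinuous.

Here $u,v,z$ range over $C$. Our standing hypothesis is the following.

**(H)** $F$ satisfies (A1)–(A4), the mappings $A,B:C\to H$ are continuous and monotone, and each $S_i:C\to H$ is continuous and quasi-nonexpansive.

**Lemma 2.1** ([17,18]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $q\in H$ there is exactly one point $T_rq\in C$ with*
$$rF(T_rq,y)+\langle y-T_rq,\,T_rq-q\rangle\ge0\qquad\forall y\in C.$$
*The mapping $T_r$ is nonexpansive, and $GEP(F,0)$ is closed and convex.*

For $F=0$ we have $T_r=P_C$. Under (H), the bifunctions $F(u,v)+\langle Bu,v-u\rangle$ and $\langle Au,v-u\rangle$ satisfy (A1)–(A4). Fixed point sets of quasi-nonexpansive mappings are closed and convex. Hence $\Omega$ is closed and convex.

**Lemma 2.2.** *Assume (H). Let $v\in C$ and $v_\lambda=T_\lambda(v-\lambda Bv)$.*

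*(a) If $v\in GEP(F,B)$, then $v_\lambda=v$ for all $\lambda>0$.*

*(b) If $\|v-v_\lambda\|\le\lambda\|Bv-Bv_\lambda\|$ for $\lambda=2^{-1},2^{-2},\dots$, then $v\in GEP(F,B)$.*

**Proof.** Part (a) follows from the uniqueness in Lemma 2.1. For (b), Lemma 2.1 and (A2) give
$$F(y,v_\lambda)\le\Big\langle Bv+\frac{v_\lambda-v}{\lambda},\,y-v_\lambda\Big\rangle\qquad(y\in C).\tag{2.2}$$
By (A4), $F(v,\cdot)$ has a continuous affine minorant. Taking $y=v$ therefore gives $\|v_\lambda-v\|^2\le\lambda M(1+\|v_\lambda-v\|)$, with $M$ independent of $\lambda$. Thus $v_\lambda\to v$ as $\lambda\to0$.

The hypothesis and the continuity of $B$ now give $(v_\lambda-v)/\lambda\to0$ along $\lambda=2^{-i}$. By (2.2) and (A4), $F(y,v)\le\langle Bv,y-v\rangle$ for all $y\in C$. For $y_t=ty+(1-t)v$ with $0<t<1$, it follows that
$$0\le tF(y_t,y)+(1-t)F(y_t,v)\le tF(y_t,y)+t(1-t)\langle Bv,y-v\rangle.$$
Divide by $t$, let $t\downarrow0$ and use (A3). ∎

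A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ that is not identically zero. The ratio $\Phi(t)/t$ is nondecreasing, and $\Phi$ is called *superlinear* if this ratio tends to infinity.

Let $H$ be separable. For independent, identically distributed, Bochner integrable vectors $\xi_1,\xi_2,\dots$ with mean zero, put $\bar\xi_N=N^{-1}\sum_{j\le N}\xi_j$. Let $\omega_\Phi(N)$ be the supremum of $\mathbb E\|\bar\xi_N\|$ over all such sequences with $\mathbb E\,\Phi(\|\xi_1\|)\le1$.

**Lemma 2.3.** *(a) Almost surely $\bar\xi_N\to0$. Moreover, for $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{M\ge N}\|\bar\xi_M\|>\varepsilon\Big)\le\varepsilon^{-1}\mathbb E\|\bar\xi_N\|.$$

*(b) If $\Phi(L)>0$, then $\omega_\Phi(N)\le L/\sqrt N+2L/\Phi(L)$. In particular, $\omega_\Phi(N)\to0$ when $\Phi$ is superlinear.*

*(c) If $\Phi(t)=t^p$ with $1<p\le2$, then $\omega_\Phi(N)\le3N^{-(p-1)/p}$.*

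**Proof.** Part (a) consists of the strong law of large numbers in separable Banach spaces and Doob's maximal inequality for the reverse submartingale $\|\bar\xi_N\|$.

For (b) and (c), split each $\xi_j$ according to whether $\|\xi_j\|\le L$, and center both parts. By orthogonality of the bounded parts,
$$\mathbb E\|\bar\xi_N\|\le\Big(N^{-1}\mathbb E\big[\|\xi_1\|^21_{\|\xi_1\|\le L}\big]\Big)^{1/2}+2\,\mathbb E\big[\|\xi_1\|1_{\|\xi_1\|>L}\big].$$
The two expectations on the right are at most $L^2$ and $L/\Phi(L)$, which proves (b). In (c) the first is at most $L^{2-p}$, and we take $L=N^{1/p}$. ∎

We next describe the observations. A *query* is a pair $(G,q)$, where $G$ is one of the symbols $A,B,S_1,S_2,\dots$ and $q\in C$. Conditionally on the past, each sample for this query has law $\mu_G(q)$, where $\mu_G$ is a Borel probability kernel from $C$ to $H$. We write $Z_G(q)$ for such a sample and consider two conditions.

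**(N1)** For all $G$ and $q$, we have $\mathbb E\|Z_G(q)\|<\infty$ and $\mathbb E Z_G(q)=Gq$.

**(N2)** There are $\sigma>0$ and an open neighborhood $U$ of $P_\Omega x$ in $C$ such that
$$\mathbb E\,\Phi\big(\|Z_G(q)-Gq\|/\sigma\big)\le1\qquad\text{for all $G$ and all }q\in U.$$

A *method* is a measurable, possibly randomized rule that chooses each query from the preceding samples and from time to time produces an output. It may use $C$, $F$ and $x$ freely, but it sees $A,B,S_i$ only through samples.

## 3. The main results

We first describe a hybrid scheme driven by approximate values, and then a rule for producing and withdrawing those values.

Fix a positive nonincreasing sequence $\varepsilon_n\to0$ and a nondecreasing sequence of positive integers $N_n\to\infty$. Let $2^{i_k-1}$ be the largest power of $2$ dividing $k$, and put $\lambda_k=2^{-i_k}$. Thus $i_k=i$ exactly once in every $2^i$ consecutive indices. Write $C(R)=\{z\in C:\|z-x\|\le R\}$.

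**The hybrid scheme.** Start with $x_1=x$, $R_1=1$ and $C_1=C(1)$. Iteration $k$ makes five queries in the order shown, where $a\approx Gq$ means that $a\in H$ is the answer supplied for $(G,q)$:
$$\begin{cases}
a_k\approx Ax_k,\quad y_k=P_C(x_k-\lambda_ka_k),\quad a_k'\approx Ay_k,\\
b_k\approx Bx_k,\quad u_k=T_{\lambda_k}(x_k-\lambda_kb_k),\quad b_k'\approx Bu_k,\\
s_k\approx S_{i_k}x_k.
\end{cases}\tag{3.1}$$
Let $D_k$ be the set of $z\in C_k$ satisfying the following three inequalities, each of which is affine in $z$ after cancellation:
$$\begin{cases}
\langle x_k-y_k-\lambda_k(a_k-a_k'),\,z-y_k\rangle\le\varepsilon_k(R_k+\|y_k-x\|),\\
\langle x_k-u_k-\lambda_k(b_k-b_k'),\,z-u_k\rangle\le\varepsilon_k(R_k+\|u_k-x\|),\\
\|s_k-z\|^2\le\|x_k-z\|^2+\varepsilon_k(4R_k+\varepsilon_k).
\end{cases}\tag{3.2}$$
Then set
$$(R_{k+1},C_{k+1})=\begin{cases}(R_k,D_k),&D_k\ne\emptyset,\\(2R_k,C(2R_k)),&D_k=\emptyset,\end{cases}\qquad x_{k+1}=P_{C_{k+1}}x.\tag{3.3}$$

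The scheme is well defined for arbitrary answers. Number the answers consecutively as $\alpha_1,\alpha_2,\dots$. A finite list $(\alpha_1,\dots,\alpha_\ell)$ determines the *next query*, the *current point* $x_k$ and the *current radius* $R_k$, where $k=\lfloor\ell/5\rfloor+1$.

These depend on the list in a Borel way. To see this for (3.3), minimize over $C(R_k)$ the sum of $\|z-x\|^2$ and $t$ times the squared violations of the finitely many inequalities defining $D_k$. The minimizer and the minimum depend continuously on the coefficients. As $t\to\infty$, the minimum tends to infinity exactly when $D_k=\emptyset$, and otherwise the minimizer tends to $P_{D_k}x$.

**The sampling rule.** A *record* is a query together with the samples drawn for it. After round $n$ we hold a list of $\ell_n$ answers, with one record in each position. Initially $\ell_0=0$. Round $n\ge1$ proceeds as follows.

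1. Open a new record, in position $\ell_{n-1}+1$, for the next query of the list.
2. Add samples until every record held has $N_n$ of them. Let $m_j$ be the sample mean in position $j$.
3. Let $\ell_n$ be the least $j\le\ell_{n-1}$ with $\|m_j-\alpha_j\|>2\varepsilon_j/3$. In this case the round is called a *revision*. If there is no such $j$, let $\ell_n=\ell_{n-1}+1$.
4. Set $\alpha_{\ell_n}=m_{\ell_n}$, and discard the answers and records in all positions greater than $\ell_n$. Output the current point $w_n$ of the resulting list.

The record in position $j$ always belongs to the query determined by $\alpha_1,\dots,\alpha_{j-1}$. Since $\ell_n\le n$, a record opened in round $n$ has position at most $n$.

**Theorem 3.1.** *Let $H$ be separable, and assume (H) and (N1). Let $\Phi$ be a superlinear Young function, and choose $\{N_n\}$ so that*
$$\sum_{n=1}^\infty\frac{\omega_\Phi(N_n)}{\varepsilon_n}<\infty,\tag{3.4}$$
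*as Lemma 2.3(b) permits. Then the following statements hold almost surely.*

*(i) If $\Omega\ne\emptyset$ and (N2) holds, there are only finitely many revisions, and $\{w_n\}$ converges strongly to $w=P_\Omega x$.*

*(ii) If $\Omega\ne\emptyset$, then even without (N2) a subsequence of $\{w_n\}$ converges strongly to $w$.*

*(iii) If $\Omega=\emptyset$, the current radius tends to infinity.*

**Proof.** Call a finite or infinite list *accurate* if each $\alpha_j$ is within $\varepsilon_j$ of the true value of its query. In an accurate list, every answer of iteration $k$ has error at most $\varepsilon_k$. Steps 1–5 are deterministic, and probability enters only in Step 6.

*Step 1. Along an accurate list, $\Omega\cap C(R_k)\subset C_k$, and every point of $\Omega\cap C(R_k)$ satisfies (3.2).*

Let $z\in\Omega\cap C(R_k)$. Lemma 2.1, (A2), (1.1) and the monotonicity of $B$ give
$$\begin{aligned}\langle x_k-u_k-\lambda_kb_k,z-u_k\rangle&\le\lambda_kF(u_k,z)\le-\lambda_kF(z,u_k)\\&\le\lambda_k\langle Bz,u_k-z\rangle\le\lambda_k\langle Bu_k,u_k-z\rangle.\end{aligned}$$
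Hence the left side of the second inequality in (3.2) is at most
$$\lambda_k\langle b_k'-Bu_k,z-u_k\rangle\le\varepsilon_k(R_k+\|u_k-x\|).$$
The first inequality follows in the same way, with $(0,A)$ in place of $(F,B)$. The third follows by squaring $\|s_k-z\|\le\|x_k-z\|+\varepsilon_k$ and using $\|x_k-z\|\le2R_k$. The inclusion now follows from (3.3) by induction.

*Step 2. Along an infinite accurate list, $R_k\to\infty$ if $\Omega=\emptyset$. If $\Omega\ne\emptyset$, then $R_k$ is eventually a constant $R\ge\|w-x\|$, and $x_k\to w$.*

Suppose that $R_k=R$ for $k\ge k_0$. For these indices $C_{k+1}=D_k\subset C_k\subset C(R)$, and (2.1) gives
$$\|x_m-x_k\|^2\le\|x_m-x\|^2-\|x_k-x\|^2\qquad(m\ge k\ge k_0).$$
Thus $\|x_k-x\|$ is eventually nondecreasing and is bounded, so $\{x_k\}$ is Cauchy. Its limit $v$ belongs to every $D_k$ with $k\ge k_0$.

Fix $i$, put $\lambda=2^{-i}$, and let $k\to\infty$ through the indices with $i_k=i$. By accuracy and continuity,
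$$s_k\to S_iv,\qquad b_k\to Bv,\qquad u_k\to v_\lambda:=T_\lambda(v-\lambda Bv),\qquad b_k'\to Bv_\lambda.$$
Put $z=v$ in (3.2) and pass to the limit. The third inequality gives $S_iv=v$. The second gives
$$\|v-v_\lambda\|^2\le\lambda\langle Bv-Bv_\lambda,v-v_\lambda\rangle.$$
Since $i$ is arbitrary, Lemma 2.2(b) yields $v\in GEP(F,B)$. The first inequality similarly yields $v\in VI(C,A)$. Hence $v\in\Omega\cap C(R)$. In particular, the radii cannot stay bounded when $\Omega=\emptyset$.

Now let $\Omega\ne\emptyset$. By Step 1, no doubling occurs once $R_k\ge\|w-x\|$. The radii are therefore eventually constant, and the preceding argument applies. It gives $\|w-x\|\le\|v-x\|\le R$. By Step 1 again, $w\in C_k$ for $k\ge k_0$, so $\|x_k-x\|\le\|w-x\|$. Consequently $v=w$.

*Step 3. Let $\Omega\ne\emptyset$, let $\alpha^*$ be an infinite accurate list, and let $U$ be a neighborhood of $w$ in $C$. There is $J$ such that every finite accurate list beginning with $\alpha_1^*,\dots,\alpha_J^*$ has its next query at a point of $U$.*

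Let $x_k^*$, $C_k^*$, $k_0$ and $R$ be associated with $\alpha^*$ as in Step 2. For $K\ge k_0$, put
$$J=5(K-1),\qquad \eta_K=\big(\|w-x\|^2-\|x_K^*-x\|^2\big)^{1/2}.$$
Then $\eta_K\to0$ as $K\to\infty$.

Consider any accurate continuation of $\alpha_1^*,\dots,\alpha_J^*$. Since $w\in C(R)$, Step 1 shows that it makes no further doubling and that $w\in C_k\subset C_K^*$ for $k\ge K$. By (2.1),
$$\|x_k-w\|^2\le\|w-x\|^2-\|x_k-x\|^2\le\eta_K^2.$$
By Lemma 2.2(a), $w=T_{\lambda_k}(w-\lambda_kBw)$. Thus, as soon as the accurate answer $b_k$ has been supplied, nonexpansiveness gives
$$\|u_k-w\|\le\eta_K+\varepsilon_K+\sup\{\|Bq-Bw\|:q\in C,\ \|q-w\|\le\eta_K\}.$$
The same estimate holds for $y_k$, with $A$ in place of $B$. These bounds do not depend on the continuation, and they tend to zero as $K\to\infty$ by continuity at $w$. Every query is made at some $x_k$, $y_k$ or $u_k$, so a sufficiently large $K$ proves the claim.

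We now turn to the sampling rule. Regard the whole infinite sample sequence of a record as drawn when the record is opened, although only an initial part may be used. Let $(G_n,q_n)$ be the query of the record opened in round $n$, and let $m^{n,N}$ be the mean of its first $N$ samples. Call this record *reliable* if
$$\sup_{N\ge N_n}\|m^{n,N}-G_nq_n\|\le\varepsilon_n/3.$$
Consider the following properties of a run, the second for $\Omega\neq\emptyset$ and a neighborhood $U$ of $w$.

(P1) For every $n$, $m^{n,N}\to G_nq_n$ as $N\to\infty$.

(P2) Only finitely many records with $q_n\in U$ are unreliable.

*Step 4. Under (P1), $\ell_n\to\infty$, each answer $\alpha_j$ is eventually a constant $\alpha_j^*$, and the list $\alpha^*$ is accurate. Moreover, the conclusions of (ii) and (iii) hold.*

We have $\ell_n\ge1$ for all $n\geq1$. Suppose that $\ell_n\ge j$ for all large $n$. Then the record in position $j$ is eventually permanent. Let $v_j$ be the true value of its query. By (P1), from some round onward $\|m_j-v_j\|\le\varepsilon_j/3$.

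If $\alpha_j$ is revised after that round, its new value is within $\varepsilon_j/3$ of $v_j$, and it passes every later test. Hence $\ell_n=j$ occurs only finitely often, and $\ell_n\ge j+1$ eventually. By induction, $\ell_n\to\infty$ and every answer is eventually constant.

In all sufficiently late rounds, $\|m_j-\alpha_j^*\|\le2\varepsilon_j/3$. Passing to the limit gives $\|v_j-\alpha_j^*\|\le2\varepsilon_j/3$. So $\alpha^*$ is accurate.

Since $\ell_n\le\ell_{n-1}+1$ and $\ell_n\to\infty$, for each $j\ge1$ there is a last round with $\ell_n=j$, and all later lengths exceed $j$. The list after that round is $(\alpha_1^*,\dots,\alpha_j^*)$. Step 2 therefore gives (ii). Every initial segment of $\alpha^*$ is eventually an initial segment of the list held, and radii do not decrease along any list. Hence Step 2 also gives (iii).

*Step 5. Under (P1) and (P2), the conclusion of (i) holds.*

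Choose $J$ by Step 3 for $\alpha^*$ and $U$. Increase $J$ so that every record opened after round $J$ at a point of $U$ is reliable. By Step 4, there is $n_0$ such that for all $n\ge n_0$ we have $\ell_n>J$ and the list after round $n$ begins with $\alpha_1^*,\dots,\alpha_J^*$.

Fix $n\ge n_0$. We show by induction on $j\in\{J+1,\dots,\ell_n\}$ that the record in position $j$ is reliable and that $(\alpha_1,\dots,\alpha_j)$ is accurate. The preceding answers form an accurate list, so Step 3 places query $j$ in $U$. Its record was opened in a round $r\ge j>J$, and is therefore reliable. The answer $\alpha_j$ is a mean of at least $N_r$ initial samples of this record. Its error is thus at most $\varepsilon_r/3\le\varepsilon_j/3$, which completes the induction.

For these positions, the mean computed in round $n+1$ also has error at most $\varepsilon_j/3$, so the test is passed. No position $j\le J$ is revised either, since $\ell_{n+1}>J$. Thus there is no revision after round $n_0$. From then on, the lists are initial segments of $\alpha^*$ of increasing length, and Step 2 gives $w_n\to w$.

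*Step 6. Almost surely (P1) holds, and under (N2) so does (P2).*

The sample sequences of the first $n-1$ records determine $(G_n,q_n)$. Conditionally on them, the samples of record $n$ are independent with law $\mu_{G_n}(q_n)$. Lemma 2.3(a), applied to each of the countably many records, gives (P1).

Under (N2), the same conditioning and the maximal inequality give
$$\mathbb P(q_n\in U\text{ and record $n$ is unreliable})\le\frac{3\sigma\,\omega_\Phi(N_n)}{\varepsilon_n}.$$
By (3.4) and the Borel–Cantelli lemma, (P2) holds almost surely. ∎

The next theorem shows that neither the superlinearity of $\Phi$ nor the uniformity in $q$ can be removed from (N2). Its problems satisfy all the assumptions on the data in [1, Theorem 3.1].

**Theorem 3.2.** *Let $C=[0,1]^2\subset\mathbb R^2$, $F=0$, $B=0$ and $S_i=I$, with noise only in $A$. Let $\mathcal P$ be the class of problems in which $A$ is monotone and $2$-Lipschitz continuous, (N1) holds, and*
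$$\sup_{q\in C}\mathbb E\|Z_A(q)-Aq\|\le2.$$
*Suppose that the outputs of a method converge in probability to the solution for every problem in $\mathcal P$ that has a unique solution and uniformly bounded noise. Then there is a problem in $\mathcal P$ for which $A$ is affine, $Z_A(q)$ is a bounded random vector for each $q$, and the outputs diverge almost surely. They also fail to converge in probability.*

**Proof.** Write $q=(s,t)$. Fix a $C^2$ function $\varphi\ge0$ on $\mathbb R$, supported in $[-1,1]$, with $\varphi(0)>0$ and $|\varphi''|\le1/10$. Put $\varphi_k(t)=4^{-k}\varphi(2^kt)$ for $k\ge1$. Taylor's formula and nonnegativity give
$$|\varphi_k''|\le\tfrac1{10},\qquad(\varphi_k')^2\le\tfrac15\varphi_k,\qquad|\varphi_k'|\le\tfrac{2^{-k}}{10},\qquad\varphi_k\le\tfrac{4^{-k}}{20}.$$
Let $e_k=0$ for even $k$ and $e_k=1$ for odd $k$. For numbers $h_k\in[0,1]$ to be chosen, define
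$$\psi_k(s,t)=\varphi_k(t-h_k)(s-e_k)^2,\qquad f_k(s,t)=\tfrac12(t-h_k)^2+\psi_k(s,t).$$

On $C$, the Hessian of $f_k$ has nonnegative diagonal entries and trace less than $2$. Its determinant is at least $\frac95\varphi_k-4(\varphi_k')^2\ge0$. Hence $\nabla f_k$ is monotone and $2$-Lipschitz continuous on $C$. Since $f_k\ge0$ vanishes only at $(e_k,h_k)$,
$$VI(C,\nabla f_k)=\{(e_k,h_k)\}.$$
Put $g_0=0$ and $g_k=\nabla\psi_k$. Then $\|g_k\|\le2^{-k}/5$ on $C$, and $g_k(s,t)=0$ when $|t-h_k|\ge2^{-k}$.

Let $\zeta$ be uniform on $[-1,1]$, and let $\beta_i$ be Bernoulli variables with parameters $\pi_i\in(0,1)$ to be chosen, all independent. *Problem $k$* has operator $\nabla f_k$ and samples distributed as
$$Z_k(q)=(0,\,t-h_k+\zeta)+\sum_{i=1}^k\frac{\beta_i}{\pi_i}\big(g_i(q)-g_{i-1}(q)\big).$$
The mean is $\nabla f_k(q)$, and the noise is uniformly bounded. Its first absolute moment is at most
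$$\tfrac12+2\sum_{i}\|g_i(q)-g_{i-1}(q)\|\le\tfrac12+\tfrac45<2.\tag{3.5}$$
So the hypothesis on the method applies to problem $k$.

We choose the parameters recursively, starting from $I_0=[0,1]$, $\pi_1=1/2$, $n_0=0$ and $M_0=1$. At stage $k$, let $h_k$ be the midpoint of $I_{k-1}$. This fixes problem $k$.

Choose integers $n_k>n_{k-1}$ and $M_k\ge M_{k-1}$ so that, on problem $k$, the following event $E_k$ has probability at least $1-2^{-k}$: output $n_k$ is produced after at most $M_k$ samples and lies within $1/4$ of $(e_k,h_k)$.

Next choose a nondegenerate closed interval
$$I_k\subset I_{k-1}\cap\big[h_k-2^{-k}/M_k,\ h_k+2^{-k}/M_k\big]$$
such that, on problem $k$, the probability of taking one of the first $M_k$ samples at a point of $[0,1]\times I_k$ is at most $2^{-k}$. Such an interval exists because these probabilities sum to at most $M_k$ over any family of disjoint intervals. Finally, put $\pi_{k+1}=2^{-k-1}/M_k$.

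Let $h$ be the common point of the intervals $I_k$. Define $A(s,t)=(0,t-h)$ and
$$Z_A(q)=\begin{cases}(0,\,t-h+\zeta)+\displaystyle\sum_{i=1}^\infty\frac{\beta_i}{\pi_i}\big(g_i(q)-g_{i-1}(q)\big),&t\ne h,\\[2mm](0,\zeta),&t=h.\end{cases}$$
If $t\ne h$, then $g_i(q)=0$ for all large $i$, because $h_i\to h$. The sum is therefore finite and has mean zero. Thus $Z_A(q)$ is bounded for each $q$, its mean is $Aq$, and (3.5) applies. This problem belongs to $\mathcal P$.

For $t\notin I_k$, the total variation distance between the laws of $Z_A(q)$ and $Z_k(q)$ is at most
$$\tfrac12|h-h_k|+\sum_{i>k}\pi_i\le2\cdot2^{-k}/M_k.$$
Run the method on problem $k$ and on the final problem with the same internal randomness, coupling each pair of samples maximally while the histories agree. The histories can separate within the first $M_k$ samples only if the run on problem $k$ samples in $[0,1]\times I_k$, or if a coupling fails outside that strip. The total probability is at most $3\cdot2^{-k}$.

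On the final problem we therefore have $\mathbb P(E_k)\ge1-4\cdot2^{-k}$. By the Borel–Cantelli lemma, almost surely $E_k$ occurs for all large $k$. Outputs $n_k$ and $n_{k+1}$ are then at distance at least $1/2$. This proves almost sure divergence and also excludes convergence in probability. ∎

The final problem has a segment of solutions. Theorem 3.2 concerns convergence of the outputs, and does not exclude convergence of their distance to $\Omega$.

**Corollary 3.3.** *For a Young function $\Phi$, the following statements are equivalent.*

*(a) $\Phi$ is superlinear.*

*(b) In every separable Hilbert space there is a method that converges strongly and almost surely to $P_\Omega x$ whenever $\Omega\ne\emptyset$ and (H), (N1), (N2) hold.*

*(c) For $C=[0,1]^2$, $F=0$, $B=0$ and $S_i=I$, there is a method that converges in probability to some, possibly random, solution whenever $A$ is monotone and $2$-Lipschitz continuous and (N1), (N2) hold with $U=C$.*

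**Proof.** Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. If (a) fails, then $\Phi(t)\le ct$ for some $c>0$. Every problem in $\mathcal P$ then satisfies (N2) with $U=C$ and $\sigma=2c$, so Theorem 3.2 excludes (c). ∎

## 4. Applications

We give three consequences of Theorem 3.1 and its proof. The first shows that a single choice of parameters covers all moments of order greater than one.

**Theorem 4.1.** *Let $H$ be separable, let $\Omega\ne\emptyset$, and assume (H) and (N1). Suppose that*
$$\sup_G\sup_{q\in U}\mathbb E\|Z_G(q)-Gq\|^p<\infty$$
*for some $p>1$ and some neighborhood $U$ of $P_\Omega x$ in $C$. With $\varepsilon_n=n^{-2}$ and $N_n=\lceil n^{1+\log n}\rceil$, the sequence $\{w_n\}$ converges strongly to $P_\Omega x$ almost surely. If $p\in(1,2]$ is known, one may take $N_n=\lceil n^{4p/(p-1)}\rceil$ instead.*

**Proof.** We may assume $p\le2$. Then (N2) holds for $\Phi(t)=t^p$, and Lemma 2.3(c) gives (3.4) for both choices. ∎

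The first $n$ rounds use at most $nN_n$ samples. For Lipschitz data, the residuals can also be estimated in terms of the number of rounds.

**Theorem 4.2.** *In the setting of Theorem 3.1(i), suppose that $A$ and $B$ are $L$-Lipschitz continuous, each $S_i$ is nonexpansive, and $\sum_n\varepsilon_n<\infty$. Fix $m\ge1$ and $\lambda\in\{2^{-1},2^{-2},\dots\}$ with $\lambda L<1$, and put*
$$\rho(q)=\|q-P_C(q-\lambda Aq)\|+\|q-T_\lambda(q-\lambda Bq)\|+\sum_{i=1}^m\|q-S_iq\|.$$
*Then almost surely $\sum_n\rho(w_n)^2<\infty$, and hence $\min_{j\le n}\rho(w_j)=o(n^{-1/2})$.*

**Proof.** After the last revision, $w_n$ runs through the iterates $x_k$ of the accurate list $\alpha^*$, using each index $k$ at most five times. It therefore suffices to show that $\sum_k\rho(x_k)^2<\infty$. By Step 2, the numbers $\Delta_k=\|x_{k+1}-x_k\|$ are square summable, and $x_{k+1}\in D_k$ for large $k$. The sequences $\{x_k\}$, $\{y_k\}$ and $\{u_k\}$ are bounded.

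Let $k$ be large with $\lambda_k=\lambda$. Put $r_k=\|x_k-u_k\|$ and $d_k=x_k-u_k-\lambda(b_k-b_k')$. Then $\|d_k-(x_k-u_k)\|\le\lambda Lr_k+2\varepsilon_k$. Taking $z=x_{k+1}$ in (3.2), we obtain
$$(1-\lambda L)r_k^2-2\varepsilon_kr_k\le\langle d_k,x_k-u_k\rangle\le O(\varepsilon_k)+(2r_k+2\varepsilon_k)\Delta_k.$$
Thus $r_k^2=O(\Delta_k^2+\varepsilon_k)$. The second term of $\rho(x_k)$ is at most $r_k+\varepsilon_k$, so it is square summable over these indices. The first term is treated in the same way.

For large $k$ with $i_k=i$, the third inequality in (3.2) gives
$$\|x_k-S_ix_k\|\le2\Delta_k+O(\sqrt{\varepsilon_k}).$$
Each term of $\rho(x_k)$ is therefore square summable along an arithmetic progression. Each term of $\rho$ is Lipschitz continuous and $\sum_k\Delta_k^2<\infty$, so square summability extends to all $k$. ∎

Steps 1–5 use neither randomness nor separability. They also apply to biased approximations for which no error estimate is available away from the solution.

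**Theorem 4.3.** *Let $H$ be any real Hilbert space, assume (H), and let $\Omega\ne\emptyset$. For each $G\in\{A,B,S_1,S_2,\dots\}$, let $G^{(N)}:C\to H$ be arbitrary mappings converging pointwise to $G$ in norm. Let $\theta_N\to0$ be positive and nonincreasing. Suppose that, for some $\sigma>0$ and some neighborhood $U$ of $P_\Omega x$ in $C$,*
$$\|G^{(N)}q-Gq\|\le\sigma\theta_N\qquad\text{for all $G$, all $N$ and all }q\in U.$$
*Run the method with $N_n=n$ and $\varepsilon_n=\sqrt{\theta_n}$, using $G^{(N)}q$ in place of a mean of $N$ samples. Then $\{w_n\}$ converges strongly to $P_\Omega x$.*

**Proof.** Pointwise convergence gives (P1). A record opened in round $n$ at a point of $U$ is reliable as soon as $\sigma\theta_n\le\sqrt{\theta_n}/3$, which gives (P2). Now apply Step 5. ∎

**Remark 4.1.**

(i) Taking $G^{(N)}=G$ in Theorem 4.3 gives a sequence converging strongly to $P_\Omega x$ for every problem covered by [1, Theorem 3.1]. Theorem 3.1 reaches the same point, in separable spaces, without exact evaluations of $A$, $B$ or $S_i$.

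(ii) For $F=0$, $B=0$ and $S_i=I$, Theorem 3.1 treats a stochastic monotone variational inequality. Compared with the almost sure convergence results of [5–7] in the monotone case, it allows infinite dimension and infinite variance. It also imposes no growth condition on the operator, and none on the noise away from $P_\Omega x$.

## References

1. Peng, J.-W.: Some extragradient methods for common solutions of generalized equilibrium problems and fixed points of nonexpansive mappings. Fixed Point Theory Appl. 2011, 12 (2011)
2. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 341, 276–286 (2008)
3. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639
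4. Madariaga, J.I.: An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891
5. Koshal, J., Nedić, A., Shanbhag, U.V.: Regularized iterative stochastic approximation methods for stochastic variational inequality problems. IEEE Trans. Automat. Control 58, 594–609 (2013)
6. Yousefian, F., Nedić, A., Shanbhag, U.V.: On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems. Math. Program. 165, 391–431 (2017)
7. Iusem, A.N., Jofré, A., Oliveira, R.I., Thompson, P.: Extragradient method with variance reduction for stochastic variational inequalities. SIAM J. Optim. 27, 686–724 (2017)
8. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. 25, 1221–1248 (2015)
9. Bravo, M., Cominetti, R.: Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. SIAM J. Control Optim. 62, 191–219 (2024)
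10. Sadiev, A., et al.: High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. Proc. 40th International Conference on Machine Learning (2023)
11. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. 34, 1814–1830 (1996)
12. Chen, H.-F.: Stochastic Approximation and Its Applications. Kluwer, Dordrecht (2002)
13. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23, 1001–1018 (1994)
14. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
15. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122 (1956)
16. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Ann. Statist. 22, 106–117 (1994)
17. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
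18. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
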